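# A Short Proof of the Concentration of the Asymmetric Graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral clustering and related methods use a graph Laplacian, built from a random sample, in place of an integral operator. Rosasco, Belkin and De Vito (2010) justified this for the asymmetric normalized Laplacian. They proved that its extension to a Sobolev space concentrates in Hilbert-Schmidt norm at the rate $n^{-1/2}$. This note makes two contributions:

1. We prove their theorem in a few lines. Multiplied by the empirical degree, the error is exactly an average of independent centered Hilbert-Schmidt operators, so one application of Hoeffding's inequality suffices.
2. The proof needs only $\lfloor d/2\rfloor+1$ derivatives of the weight function in one variable, instead of $d+1$ derivatives in both. It also shows that the rate is exact.

**Keywords:** graph Laplacian, empirical operators, concentration in Hilbert spaces, ratio estimators, spectral convergence

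## 1. Introduction

Many algorithms for clustering and dimensionality reduction compute eigenvectors of the random walk on a weighted graph whose vertices are the data. The transition matrix of this walk is the sample version of an integral operator, and one wants to know how close the two are. The normalization complicates the question. Each row is divided by a degree that depends on the whole sample, so the empirical operator is not an average of independent terms.

Without normalization, convergence of the spectrum was studied by Koltchinskii and Giné (2000). For a reproducing kernel, De Vito et al. (2005) obtained concentration of the operator itself from a concentration inequality in the space of Hilbert-Schmidt operators. For normalized Laplacians with a fixed weight, von Luxburg et al. (2008) proved spectral convergence on the space of continuous functions. Smale and Zhou (2009) considered positive definite weights, Pelletier and Pudlo (2011) obtained almost sure norm convergence on a space of $C^1$ functions, and Dias (2026) treated discontinuous kernels. Weights with shrinking bandwidth pose a different problem, for which see Wahl (2024) and Bae and Polonik (2026).

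Our subject is the main theorem of Rosasco et al. (2010), their Theorem 15, from which their spectral bounds for the Laplacian follow. (Statement numbers refer to the manuscript version of that paper.) Their proof treats the numerator and the denominator separately. The unnormalized operator is concentrated in the Hilbert-Schmidt norm of the Sobolev space $\mathcal H^s$, where $s=\lfloor d/2\rfloor+1$. The degree function is concentrated in a second Sobolev space, $\mathcal H^{d+1}$, and an embedding and a product estimate turn this into a bound on multiplication operators. The two bounds are then joined through a formula for the difference of two inverses. Coifman and Hirn (2014) and Zhao et al. (2023) adapt this approach to the symmetric normalization. We know of no simpler proof in the literature.

We show that the degree function does not have to be estimated at all. Let $W$ be the weight, $m_n$ the empirical degree, and $A_n$, $A$ the empirical and limiting transition operators. Then

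$$
m_n(x)\,(A_nf-Af)(x)=\frac1n\sum_{i=1}^n W(x,x_i)\big(f(x_i)-(Af)(x)\big).
$$

As operators acting on $f$, the summands are independent, centered, and bounded in Hilbert-Schmidt norm, and the theorem follows. The second Sobolev space, its embedding, the second concentration bound and the comparison of inverses all drop out, along with the extra smoothness they required. We keep the framework of Rosasco et al. and two of their ingredients, a Leibniz estimate and Hoeffding's inequality in Hilbert spaces. Both are proved below.

For scalars, this way of centering a quotient is classical. It is the usual treatment of ratio estimators (Cochran, 1977, Chapter 6) and of reweighted empirical measures (Del Moral, 2004). Singer (2006) clears the denominator in a similar way for a graph Laplacian applied to one function at one point. What we add is the observation that the centering can be done in the space of Hilbert-Schmidt operators, where it gives the whole theorem.

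Section 2 collects the standard facts we use. Section 3.1 defines the operators, Section 3.2 contains the theorem and its proof, and Section 3.3 derives the spectral consequences. Auxiliary proofs are in Appendix A.

## 2. Notation and preliminaries

### 2.1 Operator theory

The Hilbert-Schmidt operators on a separable complex Hilbert space form a separable Hilbert space, with norm $\|\cdot\|_{HS}$. Writing $\|\cdot\|$ for the norms of vectors and of bounded operators, we have

$$
\|T\|\le\|T\|_{HS},\qquad \|UT\|_{HS}\le\|U\|\,\|T\|_{HS},\qquad \|\langle\cdot,u\rangle v\|_{HS}=\|u\|\,\|v\|. \tag{1}
$$

The next fact is needed only in Section 3.3. Let $T$ be compact, and let $\Gamma$ be a positively oriented circle that avoids the spectrum of $T$ and has $0$ in its exterior. The *spectral projection* $\frac1{2\pi i}\int_\Gamma(z-T)^{-1}dz$ is a finite rank projection commuting with $T$. Its range is the sum of the generalized eigenspaces of the enclosed eigenvalues (Kato, 1966, Chapter III).

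### 2.2 Sobolev spaces

Let $X\subset\mathbb R^d$ be a bounded open set satisfying the cone condition. This is the usual hypothesis of the Sobolev embedding theorem, and it is how we read the boundary regularity required by Rosasco et al. Fix $s=\lfloor d/2\rfloor+1$, and let $\mathcal H=\mathcal H^s(X)$ be the complex Sobolev space with norm

$$
\|f\|^2=\|f\|_{L^2}^2+\sum_{|\alpha|=s}\|D^\alpha f\|_{L^2}^2 ,
$$

where $L^p$ refers to Lebesgue measure on $X$.

The boundary enters the main proof only through two textbook facts; see Burenkov (1998, Chapter 4) and Adams and Fournier (2003, Chapters 4 and 5). First, intermediate derivatives are controlled by the extreme ones: for $p\in\{2,\infty\}$ and $|\beta|\le l$,

$$
\|D^\beta f\|_{L^p}\le C_{X,l}\Big(\|f\|_{L^p}+\sum_{|\alpha|=l}\|D^\alpha f\|_{L^p}\Big). \tag{2}
$$

Second, since $s>d/2$, the space $\mathcal H$ embeds continuously in the bounded continuous functions. Thus $f(t)=\langle f,K_t\rangle$ for some $K_t\in\mathcal H$ with $\sup_t\|K_t\|<\infty$. The constant function $\mathbf 1$ lies in $\mathcal H$, so by (1) the rank one operators $S_tf=f(t)\mathbf 1$ satisfy

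$$
\kappa:=\sup_{t\in X}\|S_t\|_{HS}=\|\mathbf 1\|\,\sup_{t\in X}\|K_t\|<\infty. \tag{3}
$$

Expectations of operators can be computed pointwise. Indeed, the functionals $T\mapsto(Tf)(x)$ are continuous and separate the points of the separable space of Hilbert-Schmidt operators. So a bounded family $(T_t)$ in this space is Bochner integrable against a probability measure whenever all the functions $t\mapsto(T_tf)(x)$ are measurable, and its integral is found by integrating these functions. The same holds for families in $\mathcal H$.

### 2.3 Concentration in Hilbert spaces

We use one probabilistic fact, Hoeffding's inequality in Hilbert spaces. Appendix A includes a short proof.

**Lemma 1 (Pinelis, 1992)** *Let $\xi_1,\dots,\xi_n$ be independent centered random variables in a separable Hilbert space, with $\|\xi_i\|\le b$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,*

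$$
\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\le b\sqrt{\frac{2\tau}{n}} .
$$

## 3. The asymmetric graph Laplacian

Let $\rho$ be any Borel probability measure on $X$, and let $x_1,\dots,x_n$ be drawn independently from $\rho$. Given a continuous weight $W:X\times X\to\mathbb R$, write $W_t=W(\cdot,t)$ and define the degree functions

$$
m(x)=\int_XW(x,t)\,d\rho(t),\qquad m_n(x)=\frac1n\sum_{i=1}^nW(x,x_i).
$$

**Assumption S** *There are $c,B>0$ such that, for every $t\in X$, the function $W_t$ is of class $C^s$ and*

$$
W_t\ge c,\qquad |D^\alpha W_t|\le B\quad\text{for all }|\alpha|\le s.
$$

Assumption A1 of Rosasco et al. asks that $W$ be symmetric, that $W\ge c$, and that $W\in C_b^{d+1}(X\times X)$. The last condition means that $W$ and its derivatives of order $d+1$ are continuous and bounded. Since $s\le d+1$, inequality (2) with $p=\infty$ shows that Assumption A1 implies Assumption S.

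The graph Laplacian $\mathbf L$ on $\mathbb C^n$ and its limit $\mathbb L$ on $L^2(X,\rho)$ are

$$
(\mathbf Lu)_i=u_i-\frac1n\sum_{j=1}^n\frac{W(x_i,x_j)}{m_n(x_i)}u_j,\qquad
(\mathbb Lu)(x)=u(x)-\int_X\frac{W(x,t)}{m(x)}u(t)\,d\rho(t).
$$

### 3.1 Extension operators

Following Rosasco et al., we compare $\mathbf L$ and $\mathbb L$ on the common space $\mathcal H$. For $f\in\mathcal H$, set

$$
Af=\frac1m\int_Xf(t)\,W_t\,d\rho(t),\qquad A_nf=\frac1{m_n}\cdot\frac1n\sum_{i=1}^nf(x_i)\,W_{x_i}, \tag{4}
$$

and let $\mathbb L_{\mathcal H}=I-A$ and $\mathbb L_n=I-A_n$. Our $A$ is their $A_{\mathcal H}$. We show in Section 3.2 that these operators map $\mathcal H$ into itself.

The following part of their Propositions 13 and 14 explains why these are the right operators to compare. It is proved in Appendix A and is used only in Section 3.3.

**Proposition 2** *Let $W$ be symmetric and satisfy Assumption S, and let $\sigma\neq1$.*

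1. *The nonzero eigenvalues of $A$ and $A_n$ are real, and their generalized eigenvectors are eigenvectors.*
2. *The natural map $\mathcal H\to L^2(X,\rho)$ restricts to a bijection from $\ker(\mathbb L_{\mathcal H}-\sigma)$ onto $\ker(\mathbb L-\sigma)$.*
3. *Restriction to the sample is a bijection from $\ker(\mathbb L_n-\sigma)$ onto $\ker(\mathbf L-\sigma)$. Its inverse sends $\hat u$ to the Nyström extension*
$$
\hat v=\frac1{1-\sigma}\cdot\frac1n\sum_{i=1}^n\hat u_i\,\frac{W_{x_i}}{m_n}.
$$

### 3.2 Convergence for smooth weight functions

The next statement contains Theorem 15 of Rosasco et al. (2010), with the same operators, norm, rate and confidence.

**Theorem 3** *Under Assumption S, $A$ and $A_n$ are Hilbert-Schmidt operators on $\mathcal H$. For all $n\ge1$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,*

$$
\|\mathbb L_n-\mathbb L_{\mathcal H}\|_{HS}=\|A_n-A\|_{HS}\le C\sqrt{\frac\tau n},
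$$

*where $C$ depends only on $X$, $c$ and $B$.*

We need one deterministic estimate.

**Lemma 4** *There is a constant $\Lambda$, depending only on $X$, $c$ and $B$, with the following property. If $g$ is any of $W_t$, $m$, $m_n$, then multiplication by $g$ and multiplication by $1/g$ are operators on $\mathcal H$ of norm at most $\Lambda$.*

**Proof** Each such $g$ is an average of the functions $W_t$. Hence $g\ge c$ and, by differentiation under the integral, $g$ is of class $C^s$ with $|D^\alpha g|\le B$ for $|\alpha|\le s$. Moreover, $D^\alpha(1/g)$ is a fixed polynomial in $1/g$ and the derivatives of $g$ of order at most $|\alpha|$. So for $h=g$ or $h=1/g$, the derivatives of $h$ of orders $0,\dots,s$ are bounded by some $B'=B'(d,c,B)$. The Leibniz rule gives

$$
\|D^\alpha(hf)\|_{L^2}\le 2^sB'\max_{|\beta|\le s}\|D^\beta f\|_{L^2}\qquad(|\alpha|\le s),
$$

and (2) bounds the right side by a constant times $\|f\|$. ∎

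For a function $h$ and an operator $T$, we write $hT$ for the operator $f\mapsto h\cdot Tf$. By (1), each multiplier in Lemma 4 increases Hilbert-Schmidt norms by a factor of at most $\Lambda$.

**Proof of Theorem 3** Definition (4) says that

$$
mA=\int_XW_tS_t\,d\rho(t),\qquad m_nA_n=\frac1n\sum_{i=1}^nW_{x_i}S_{x_i}.
$$

By (3) and Lemma 4, both $A$ and $A_n$ are therefore Hilbert-Schmidt, with norm at most $\kappa\Lambda^2$. Consider the independent random operators

$$
\xi_i=W_{x_i}\,(S_{x_i}-A).
$$

They satisfy $\|\xi_i\|_{HS}\le\kappa\Lambda(1+\Lambda^2)$, and

$$
\mathbb E\,\xi_i=mA-mA=0,\qquad \frac1n\sum_{i=1}^n\xi_i=m_n(A_n-A). \tag{5}
$$

Divide by $m_n$ and apply Lemma 1. With probability at least $1-2e^{-\tau}$,

$$
\|A_n-A\|_{HS}\le\Lambda\,\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|_{HS}\le\kappa\Lambda^2(1+\Lambda^2)\sqrt{\frac{2\tau}n}.\qquad∎
$$

**Remark 5** Multiplication by $W_t$ is not a Hilbert-Schmidt operator, so Lemma 1 cannot be applied to it directly. Rosasco et al. therefore concentrate $m_n$ in a Hilbert norm that dominates the multiplier norm, and their choice of $\mathcal H^{d+1}$ is the source of their smoothness requirement. In $\xi_i$, the multiplication occurs only composed with the Hilbert-Schmidt operator $S_{x_i}-A$, so the difficulty does not arise.

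We also avoid the embedding $\mathcal H^{d+1}\subset C_b^s$ used in their Lemma 16. Its condition $d+1>s+d/2$ holds only for odd $d$, although the multiplier estimate they draw from it is true for all $d$ because $\mathcal H^s$ is an algebra.

**Remark 6** Since (5) is an identity, it also gives a lower bound. Let $V=\mathbb E\|\xi_1\|_{HS}^2$. The average of the $\xi_i$ has second moment $V/n$, so Lemma 4 yields

$$
\frac{V}{\Lambda^2n}\le\mathbb E\|A_n-A\|_{HS}^2\le\frac{\Lambda^2V}{n}.
$$

If $V=0$, then $S_t=A$ for $\rho$-almost every $t$. The map $t\mapsto S_t$ is injective, so $\rho$ is then a point mass. For every other $\rho$, the rate $n^{-1/2}$ is exact in mean square.

Rosasco et al. remark that their smoothness condition can be replaced by $W\in\mathcal H^{d+1}(X\times X)$. Our proof uses smoothness only through Lemma 4, so it also extends to Sobolev weights. The following supplement is proved in Appendix A.

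**Proposition 7** *Lemma 4 and Theorem 3 remain true if Assumption S is replaced by $W\ge c$ and $\sup_t\|W_t\|_{\mathcal H^s}\le B$. If $X$ has Lipschitz boundary, the latter condition holds, for some $B$, whenever $W\in\mathcal H^{d+1}(X\times X)$.*

### 3.3 Eigenvalues and spectral projections

Spectral bounds follow from Theorem 3 by the standard resolvent argument (Kato, 1966), as in Rosasco et al. Let $\Gamma$ be a circle of radius $r$ that avoids the spectrum of $A$, encloses at least one eigenvalue, and has $0$ in its exterior. Let $P$ be the corresponding spectral projection of $A$. With $C$ as in Theorem 3, put

$$
\gamma=\max_{z\in\Gamma}\|(z-A)^{-1}\|,\qquad\eta=C\sqrt{\tau/n}.
$$

**Proposition 8** *Let $W$ be symmetric and satisfy Assumption S, and let $n$ be so large that $4r\gamma^2\eta\le1$. With probability at least $1-2e^{-\tau}$, the following hold.*

1. *The circle $\Gamma$ avoids the spectrum of $A_n$. The corresponding spectral projection $P_n$ has the same rank as $P$, and $\|P_n-P\|_{HS}\le2r\gamma^2\eta$.*
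2. *Suppose that $1-\sigma$ is the only eigenvalue of $A$ inside $\Gamma$, and that $\sigma$ has multiplicity $k$ for $\mathbb L$. Then $\mathbf L$ has exactly $k$ eigenvalues $\hat\sigma$, counted with multiplicity, such that $1-\hat\sigma$ is inside $\Gamma$. For each of them, and for the Nyström extension $\hat v$ of any associated eigenvector, there is an eigenfunction $u\in\mathcal H$ of $\mathbb L$ with eigenvalue $\sigma$ such that*
$$
|\hat\sigma-\sigma|\le2r\gamma\eta,\qquad\|\hat v-u\|\le2r\gamma^2\eta\,\|\hat v\|.
$$

**Proof** Work on the event $\|A_n-A\|_{HS}\le\eta$. Since $1\le\|P\|\le r\gamma$, we have $\gamma\eta\le1/4$. By a Neumann series, $z-A_n$ is invertible for $z\in\Gamma$, and its inverse has norm at most $2\gamma$. The identity

$$
P_n-P=\frac1{2\pi i}\int_\Gamma(z-A_n)^{-1}(A_n-A)(z-A)^{-1}\,dz
$$

gives $\|P_n-P\|_{HS}\le2r\gamma^2\eta\le1/2$. Each projection is therefore injective on the range of the other, so the ranks agree.

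For item 2, Proposition 2 gives the count of eigenvalues and shows that $PA=AP=(1-\sigma)P$. Take $u=P\hat v$. Since $P_n\hat v=\hat v$, item 1 gives the bound on $\|\hat v-u\|$, and in particular $\|u\|\ge\|\hat v\|/2>0$. By Proposition 2, $u$ is an eigenfunction of $\mathbb L$ with eigenvalue $\sigma$. Finally, $(\sigma-\hat\sigma)u=P(A_n-A)\hat v$, whence $|\hat\sigma-\sigma|\le2\|P\|\eta\le 2r\gamma\eta$. ∎

If the eigenvector is normalized by $\frac1n\sum_i|\hat u_i|^2=1$, Lemma 4 gives $\|\hat v\|\le\Lambda^2\|\mathbf 1\|/\operatorname{dist}(0,\Gamma)$. A small circle around $1-\sigma$ thus yields the eigenvalue and eigenfunction bounds in Proposition 21 of Rosasco et al.

For their Proposition 22, note that $A$ and $A_n$ do not increase the supremum norm, so their eigenvalues lie in $[-1,1]$. Take the circle with diameter $[a,2]$, where $a>0$ separates the $N$ largest positive eigenvalues of $A$ from the rest of its spectrum. Item 1 then compares the leading spectral projections of $A$ and $A_n$.

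## Appendix A. Auxiliary proofs

**Proof of Lemma 1** We combine the hyperbolic cosine used by Pinelis (1992, 1994) with the convexity argument of Hoeffding (1963). Let $y$ be a fixed vector of norm $a$, and let $\xi$ be centered with $\|\xi\|\le b$, where we may assume $b>0$. Then

$$
\|y+\xi\|^2\le U:=a^2+b^2+2\operatorname{Re}\langle y,\xi\rangle .
$$

The variable $U$ takes values in $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

$$
\mathbb E\cosh\|y+\xi\|\le\tfrac12\big(\cosh(a-b)+\cosh(a+b)\big)=\cosh\|y\|\,\cosh b .
$$

For $\theta>0$, apply this conditionally to $\theta\xi_n,\dots,\theta\xi_1$ in turn, to obtain

$$
\mathbb E\cosh\Big(\theta\Big\|\sum_i\xi_i\Big\|\Big)\le(\cosh\theta b)^n\le e^{n\theta^2b^2/2}.
$$

By Markov's inequality, $\|\sum_i\xi_i\|\ge\varepsilon$ has probability at most $2e^{-\theta\varepsilon+n\theta^2b^2/2}$. Choose $\varepsilon=b\sqrt{2n\tau}$ and $\theta=\varepsilon/(nb^2)$. ∎

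**Proof of Proposition 2** We use the factorization of Rosasco et al. Let $R:\mathcal H\to L^2(X,\rho)$ be the natural map, and let $Eu=\int_Xu(t)\,(W_t/m)\,d\rho(t)$. By Lemma 4, $E$ is bounded from $L^2(X,\rho)$ to $\mathcal H$. We have $A=ER$ and $T:=I-\mathbb L=RE$. Hence, for $\lambda=1-\sigma\neq0$, the maps $R$ and $\lambda^{-1}E$ are mutually inverse between $\ker(A-\lambda)$ and $\ker(T-\lambda)$.

By the symmetry of $W$, the operator $T$ is self-adjoint for the equivalent scalar product $\int_Xu\bar v\,m\,d\rho$. So the nonzero eigenvalues of $A$ are real. Suppose that $(A-\lambda)^2f=0$, and put $g=(A-\lambda)f$. Then $(T-\lambda)^2Rf=0$, and self-adjointness gives $Rg=(T-\lambda)Rf=0$. Thus $\lambda g=Ag=ERg=0$, so $g=0$.

The same argument applies to $A_n$ and $\mathbf L$. Take $Rf=(f(x_i))_{i\le n}$ and $Eu=\frac1n\sum_iu_iW_{x_i}/m_n$, and use the scalar product $\sum_iu_i\bar v_i\,m_n(x_i)$ on $\mathbb C^n$. ∎

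**Proof of Proposition 7** For the first claim, only Lemma 4 needs a new proof. We use the classical argument for products and compositions in Sobolev spaces (compare Moser, 1966). By averaging, each $g\in\{W_t,m,m_n\}$ satisfies $g\ge c$ and $\|g\|\le B$.

The Sobolev embedding theorem gives $\mathcal H^k\subset L^q$ when $2\le q\le\infty$ and $\frac12-\frac1q<\frac kd$ (Adams and Fournier, 2003, Theorem 4.12). Take $k=s-|\beta|$ and $q=2s/|\beta|$, with $q=\infty$ if $\beta=0$. Since $2s>d$, we obtain

$$
\|D^\beta f\|_{L^{2s/|\beta|}}\le C_X\|f\|,\qquad 0\le|\beta|\le s, \tag{6}
$$

the case $|\beta|=s$ being trivial.

For $|\alpha|=s$, the derivative $D^\alpha(fg^{\pm1})$ is a fixed linear combination of terms

$$
g^{-j}\,D^{\beta_0}f\,D^{\beta_1}g\cdots D^{\beta_l}g,\qquad j\ge0,\quad\beta_0+\dots+\beta_l=\alpha .
$$

Because $\sum_i|\beta_i|/(2s)=1/2$, Hölder's inequality and (6) bound the $L^2$ norm of such a term by $c^{-j}C_X^{l+1}B^l\|f\|$. The expansion is valid for weak derivatives: interior mollification preserves $g\ge c$, and by the same use of Hölder's inequality each term converges locally in $L^2$. Finally, $\|fg^{\pm1}\|_{L^2}\le\max(C_XB,1/c)\,\|f\|$. This proves Lemma 4 under the new hypothesis.

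If $X$ has Lipschitz boundary, so does $X\times X$, and $W\in\mathcal H^{d+1}(X\times X)$ extends to an element of $\mathcal H^{d+1}(\mathbb R^{2d})$. By the trace theorem, restriction to $\mathbb R^d\times\{t\}$ is bounded from this space into $\mathcal H^{d/2+1}(\mathbb R^d)$. Its norm is independent of $t$ by translation invariance. Since $d/2+1\ge s$, the second claim follows. ∎
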